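# Rescaling Certificates in Implicit and Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual tests for the stability of a neural network rescale its units and then bound a norm. We study how conservative these tests are, measured by how far the weights or slopes of a stable network must be shrunk before it passes. For implicit networks with $n$ complex-valued units, the loss of the best rescaled spectral norm is the gap between the structured singular value and its diagonal upper bound, whose rate of growth has been open. We show that the worst-case gap is $\sqrt n$, up to a factor $O(\sqrt{\log n})$. The upper bound comes from a size-independent inequality: the $\ell_2$ path norm of any well-posed network grows by at most $\sqrt{12}$ per step. This also shows that the Perron–Frobenius test loses $\Theta(\sqrt n)$. Finally, for real feedforward networks of depth $L$ with skip connections, we show that the corresponding loss of the Lipschitz certificate LipSDP is $\Theta(\sqrt L)$, with an upper bound that does not depend on the width.

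## 1 Introduction

Many deep learning models are not a plain stack of layers. In residual networks a unit can read any earlier unit. In implicit, or equilibrium, networks the graph has cycles, and the output is defined by a fixed-point equation [4, 9, 11]. Before using such a model, one would like to know that this equation has a unique solution and that the output is not too sensitive to the input.

These properties are hard to check exactly, so one checks a sufficient condition instead. A norm of the weights is a poor condition by itself, because rescaling a unit changes the norm and leaves the function unchanged. The standard tests therefore optimize over rescalings. With the $\ell_\infty$ operator norm, this gives the Perron–Frobenius condition of implicit deep learning [9, 11]. With the spectral norm, it gives a semidefinite program with one multiplier per unit, as in LipSDP [10] and Lipschitz bounded equilibrium networks [18].

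A model constrained to pass one of these tests gives up some stable weight settings. How much does it give up? Does a stable network always pass once its weights are divided by a constant, or by a logarithm of its size? Is there a measure of the weights that stability forces to be small?

For complex-valued units [3, 23], the exact condition is given by Doyle's structured singular value $\mu$, and the spectral test is its diagonal upper bound $\nu$ [8]. The two agree for up to three units [8]. Whether $\nu/\mu$ is bounded was posed as an open problem [21], and Treil [24] showed that it is not. The ratio grows at most linearly in the number of units [15, 20]. As far as we know, no polynomial lower bound was available, so logarithmic growth remained possible.

We determine the exponent of this growth. We then answer the analogous question for real feedforward networks, where depth takes the place of size. Both upper bounds follow from giving the units random slopes and showing that the contributions of different families of paths are orthogonal, or nearly so.

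### 1.1 Main Contributions

1. Implicit networks:
   - (a) *Well-posedness bounds the path norm (Section 3).* Every well-posed network can be rescaled so that the incoming weights of each unit have $\ell_2$ norm at most $\sqrt{12}$. Both standard tests therefore lose at most $\sqrt{12\Delta}$, where $\Delta\le n$ is the in-degree.
   - (b) *A polynomial gap (Section 3.1).* We give explicit weights with $\nu/\mu=\Omega(\sqrt{n/\log n})$. The worst-case gap is therefore $n^{1/2-o(1)}$.
2. Feedforward networks with skip connections:
   - (a) *A guarantee for LipSDP (Section 4).* If the slope interval is shrunk by a factor $15\sqrt L$, LipSDP returns at most twice the worst-case Lipschitz constant for the original interval.
   - (b) *A matching example (Section 4.1).* Shrinking by $\sqrt L/2$ is not enough.

**Related Works.** Rump proved that the Perron–Frobenius bound loses at most $(3+2\sqrt2)n$, for real [19] and for complex [20] units. The linear order is correct in the real case, and we improve it to the correct order $\sqrt n$ in the complex case. For $\nu$ alone, a bound of $O(\sqrt n)$ can also be obtained by Gaussian rounding as in [14]. That argument does not give the dependence on in-degree or the bound for the Perron–Frobenius test.

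Wang, Prakriya and Jha [25] showed that LipSDP is within a factor $\sqrt{\pi/2}$ of the worst case over activation patterns when there is one hidden layer. Measuring conservatism by shrinking the uncertainty interval follows Ben-Tal and Nemirovski [5]. Path norms, and their equivalence to per-unit norms under rescaling, are due to Neyshabur, Tomioka and Srebro [17]; see also [16].

## 2 Preliminaries

We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean and spectral norms. For $d\in\mathbb C^n$ we write $D=\operatorname{diag}(d)$. The closed polydisc is $\mathbb P=\{d:\max_i|d_i|\le1\}$.

### 2.1 Implicit Networks

An implicit network with weights $W\in\mathbb C^{n\times n}$ computes a solution of
$$h=\sigma(Wh+b),\tag{1}$$
where $b\in\mathbb C^n$ carries the input and the biases. The activation acts coordinatewise through 1-Lipschitz maps $\sigma_i:\mathbb C\to\mathbb C$. Examples are soft thresholding of the modulus and the ReLU applied to real and imaginary parts. The in-degree $\Delta$ is the largest number of nonzero entries in a row of $W$.

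We call $W$ *well-posed* if (1) has exactly one solution for every such $\sigma$ and every $b$. The structured singular value is
$$\mu(W)=\max_{d\in\mathbb P}\rho(DW).$$

**Claim 1.** *The following are equivalent: (i) $W$ is well-posed; (ii) $I-DW$ is invertible for all $d\in\mathbb P$; (iii) $\mu(W)<1$.*

*Proof.* If $DW$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$, then $I-(D/\lambda)W$ is singular. Hence (ii) implies (iii), and the converse is immediate. Linear activations show that (i) implies (ii).

Now assume (ii) and let $\Phi(h)=h-\sigma(Wh+b)$. For any $h,h'$ there is $d\in\mathbb P$ with $\Phi(h)-\Phi(h')=(I-DW)(h-h')$. By compactness of $\mathbb P$, there is a constant $C$ with $\|h-h'\|\le C\|\Phi(h)-\Phi(h')\|$. So $\Phi$ is injective and has a closed image. The image is open by invariance of domain, so $\Phi$ is a bijection. ∎

Computing $\mu$ is NP-hard [22]. If a test uses an upper bound on $\mu$, the ratio of that bound to $\mu$ is its *loss*. The loss is the factor by which the test underestimates the admissible scale of $W$.

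### 2.2 Rescaling and Path Norms

Let $\Lambda$ be a positive diagonal matrix. Replacing $W$ by $\Lambda W\Lambda^{-1}$, $b$ by $\Lambda b$ and $\sigma_i(z)$ by $\lambda_i\sigma_i(z/\lambda_i)$ gives an equivalent network. The best rescaled spectral norm is
$$\nu(W)=\inf_\Lambda\|\Lambda W\Lambda^{-1}\|.$$

A graph with cycles has paths of every length, so we consider the growth rate of the $\ell_p$ path norm:
$$\gamma_p(W)=\lim_{t\to\infty}\Big(\sum_{i_0,\dots,i_t}\ \prod_{s=1}^t|W_{i_si_{s-1}}|^p\Big)^{1/(pt)}=\rho\big([\,|W_{ij}|^p\,]\big)^{1/p}.$$
The Perron–Frobenius test is the condition $\gamma_1(W)<1$. The equivalence between path norms and per-unit norms [16, 17] takes the form
$$\gamma_p(W)=\inf_\Lambda\max_i\Big(\sum_j|(\Lambda W\Lambda^{-1})_{ij}|^p\Big)^{1/p}.\tag{2}$$
This is the Collatz–Wielandt formula $\rho(P)=\inf_{v>0}\max_i(Pv)_i/v_i$ for nonnegative $P$, with $v_i=\lambda_i^{-p}$.

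**Claim 2.** $\mu(W)\le\nu(W)\le\gamma_1(W)\le\sqrt\Delta\,\gamma_2(W)$.

*Proof.* The first inequality holds because $D$ commutes with $\Lambda$. The last follows from (2) and Cauchy–Schwarz.

For the middle one, let $|W|$ be the entrywise modulus and take $t>\rho(|W|)$. There are positive vectors $u,v$ with $|W|u\le tu$ and $|W|^\top v\le tv$. Put $\lambda_i=\sqrt{v_i/u_i}$. The Schur test with the vector $(\sqrt{u_iv_i})_i$ gives $\|\Lambda W\Lambda^{-1}\|\le t$. ∎

## 3 Well-Posedness and the Path Norm

The path norm ignores the phases of the weights, whereas a network can be well-posed because different paths cancel. Our first theorem shows that cancellation never brings $\mu$ much below $\gamma_2$.

**Theorem 3.** *For any $n$ and any $W\in\mathbb C^{n\times n}$,*
$$\gamma_2(W)\le\sqrt{12}\,\mu(W).$$
*If $W$ is well-posed, there is a rescaling in which every row has $\ell_2$ norm at most $\sqrt{12}$.*

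**Proof sketch.** Give each unit an independent random slope of modulus $1/3$, and let $m_i$ be the second moment of the input to unit $i$. If the outputs of different units were uncorrelated, $m$ would obey the forward recursion of the $\ell_2$ path norm. We show that the correlation between units $j$ and $k$ is controlled by the gain of a round trip from $j$ to $k$ and back. Well-posedness and the Schwarz lemma bound the sum of these gains over $k$, so the recursion survives up to a constant. The desired rescaling normalizes every $m_i$ to one. The full proof is in Section 5.1.

Combining Theorem 3 with Claim 2 bounds the loss of both tests.

**Corollary 4.** *For any $W$ of in-degree $\Delta$,*
$$\mu(W)\le\nu(W)\le\gamma_1(W)\le\sqrt{12\Delta}\;\mu(W).$$

### 3.1 Tightness

The unitary Fourier matrix has $\mu=\nu=1$ and $\gamma_1=\sqrt n$. The worst-case loss of the Perron–Frobenius test therefore lies between $\sqrt n$ and $\sqrt{12n}$.

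The spectral test is exact on this example, and one might expect it to be much better in general. In the worst case it is not.

**Theorem 5.** *Let $n=m^2\ge4$, and let $x_1,\dots,x_n\in\mathbb C$ be the points of an $m\times m$ grid with unit spacing. Put $W_{ii}=0$ and $W_{ij}=1/(x_i-x_j)$ for $i\ne j$. Then*
$$\mu(W)\le4\sqrt{2+\ln n}\qquad\text{and}\qquad\nu(W)\ge\sqrt{3(n-1)/2}.$$

**Proof sketch.** For distinct units $a,v,b$, these weights satisfy
$$W_{av}W_{vb}=W_{ab}\,(W_{av}-W_{bv}).\tag{3}$$
A detour through $v$ thus changes the weight $W_{ab}$ in the same way as an infinitesimal rescaling of the units. Rescaling does not change the weight of a cycle, and as a result all cycles of length at least three cancel in $\det(I-DW)$. Only cycles of length two remain. They are controlled by the per-unit $\ell_2$ norm, which is $O(\sqrt{\log n})$. On the other hand, $W$ is antisymmetric, so no rescaling reduces its spectral norm. The full proof is in Section 5.2.

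Adding isolated units changes neither $\mu$ nor $\nu$. Hence there is an absolute constant $c>0$ such that, for all $n\ge4$,
$$c\sqrt{\frac n{\log n}}\ \le\ \sup_{W\in\mathbb C^{n\times n},\ \mu(W)>0}\frac{\nu(W)}{\mu(W)}\ \le\ \sqrt{12n}.$$
The same bounds hold with $\Delta$ in place of $n$ for networks of in-degree at most $\Delta$ and unrestricted size.

### 3.2 Extending to Vector-Valued Units

In implicit graph networks [11] the weights are real and each node carries a feature vector. Consider $H=\sigma(WH+B)$, where $W$ is real, $H\in\mathbb R^{n\times q}$, and row $i$ passes through a 1-Lipschitz map $\sigma_i:\mathbb R^q\to\mathbb R^q$.

**Corollary 6.** *Let $q\ge2$. If this equation has a unique solution for all $\sigma$ and $B$, then $\gamma_2(W)\le\sqrt{12}$ and $\gamma_1(W)\le\sqrt{12\Delta}$.*

*Proof.* Identify the first two channels with $\mathbb C$. Let $\sigma_i$ multiply them by $d_i$ and set the other channels to zero. Uniqueness for $B=0$ gives condition (ii) of Claim 1. Now apply Theorem 3 and Claim 2. ∎

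The order $\sqrt\Delta$ is attained by one half of an orthogonal Hadamard matrix.

The assumption $q\ge2$ is needed, as Rump's example $W_{ij}=\operatorname{sign}(i-j)$ shows [19]. There
$$\det(I-DW)=\tfrac12\prod_i(1+d_i)+\tfrac12\prod_i(1-d_i),$$
which is positive for real $d\in(-1,1)^n$. So $W/2$ is well-posed for real scalar units, although $\gamma_1(W)=n-1$. A second channel thus reduces the loss of the Perron–Frobenius test from order $n$ to order $\sqrt n$.

## 4 Feedforward Networks with Skip Connections

Networks without cycles are always well-posed, and the quantity to certify is the Lipschitz constant. Consider a real network
$$z=Wh+Ux,\qquad h=\sigma(z+b),\qquad f=v^\top h+w^\top x.$$
Its units are divided into layers $1,\dots,L$, and $W_{ij}=0$ unless $j$ is in an earlier layer than $i$. This includes residual and densely connected networks. The slopes of the activation lie in $[c-r,c+r]$. We keep the center $c$ fixed and vary the radius $r$. For the ReLU, $c=r=1/2$.

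Let $f_d(x)$ be the output of the linear network in which $h_i=d_iz_i$. The *formal global Lipschitz constant* [25] is
$$\mathrm{FGL}(r)=\max\{|f_d(x)|:\ \|x\|\le1,\ d\in[c-r,c+r]^n\}.$$
It bounds the Lipschitz constant for every choice of biases.

LipSDP [10] returns $\mathrm{SDP}(r)$, the infimum of all $\kappa\ge0$ for which there are multipliers $t_i\ge0$ with
$$(v^\top h+w^\top x)^2+\sum_it_i\big(r^2z_i^2-(h_i-cz_i)^2\big)\le\kappa^2\|x\|^2\quad\text{for all }x,h,\tag{4}$$
where $z=Wh+Ux$. Choosing $t_i$ amounts to rescaling unit $i$ by $\sqrt{t_i}$. Substituting $h_i=d_iz_i$ shows that $\mathrm{FGL}(r)\le\mathrm{SDP}(r)$. The next theorem is a converse.

**Theorem 7.** *For any network with $L$ layers and any $\epsilon>0$ with $\theta:=5\epsilon\sqrt L<1$,*
$$\mathrm{SDP}(\epsilon r)\le\frac{1+\theta}{1-\theta}\,\mathrm{FGL}(r).$$
*In particular, $\mathrm{SDP}\big(r/(15\sqrt L)\big)\le2\,\mathrm{FGL}(r)$.*

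**Proof sketch.** The dual of (4) runs the network on vectors. Group the paths by the set of layers they visit. For scalar slopes, these groups are orthogonal under random sign changes of whole layers, so the sum of their squares is at most $\mathrm{FGL}(r)^2$. We transfer this bound to vectors by Grothendieck rounding. The difficulty is that a unit does not know which layer will read it next, so each layer guesses using a random color. For paths through $m$ layers, the cost of guessing is offset by the factor $1/m!$ in $\binom Lm$. The full proof is in Section 5.3.

### 4.1 Tightness

**Theorem 8.** *Let $c=r=1/2$. For any $L$ and any $\epsilon\in(0,1]$, there is a network with $L$ layers and at most $L$ units per layer such that*
$$\mathrm{FGL}(r)\le1\qquad\text{and}\qquad\mathrm{SDP}(\epsilon r)\ge\tfrac12(1+\epsilon^2)^{L/2}.$$

The network is a Galton board: each unit sends part of its input one way and the rest the other way. It is 1-Lipschitz for all biases because it conserves mass. The proof is in Section 5.4.

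For $L\ge5$ and $\epsilon=2/\sqrt L$, the lower bound exceeds 2, and it diverges whenever $\epsilon\sqrt L\to\infty$. The shrinkage needed for any constant-factor guarantee is therefore $\Theta(\sqrt L)$.

## 5 Proofs

### 5.1 Proof of Theorem 3

By homogeneity and (2), it suffices to prove the second statement. Assume $\mu(W)<1$. Since $\det(I-WD)=\det(I-DW)$, the functions
$$G(d)=(I-WD)^{-1}W,\qquad y(d)=(I-WD)^{-1}\mathbf 1$$
are holomorphic on a neighborhood of $\mathbb P$. The resolvent identity gives
$$G(d)-G(d')=G(d')(D-D')G(d),\qquad y(d)-y(d')=G(d')(D-D')y(d).\tag{5}$$
Let $d^j$ denote $d$ with coordinate $j$ set to zero, and let $d^{jk}=(d^j)^k$. For $j\ne k$, define the round-trip gain
$$H_{jk}(d)=G_{jk}(d^k)\,G_{kj}(d^j)=H_{kj}(d).$$

**Lemma 9.** *If $|d_i|=1/3$ for all $i$, then $\sum_{k\ne j}|H_{jk}(d)|\le9/4$ for every $j$.*

*Proof.* Let $g_j(d)=G_{jj}(d^j)$, which does not depend on $d_j$. By the matrix determinant lemma,
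$$\det(I-WD)=\det\big(I-W\operatorname{diag}(d^j)\big)\,\big(1-d_jg_j(d)\big).$$
The left side does not vanish on $\mathbb P$, so $|g_j|<1$ on $\mathbb P$.

For unimodular $\omega_1,\dots,\omega_n$, compose $g_j$ with the curve whose $k$th coordinate is $(d_k+\omega_k\zeta)/(1+\bar d_k\omega_k\zeta)$. The composition maps the unit disc into itself, so its derivative at $\zeta=0$ has modulus at most one. Choosing the $\omega_k$ to align the terms gives the Schwarz–Pick inequality $\sum_k(1-|d_k|^2)|\partial_kg_j(d)|\le1$. At our point $d$, this reads
$$\sum_k|\partial_kg_j(d)|\le9/8.\tag{6}$$

Fix $k\ne j$. Let $\alpha,\beta,\beta',\delta$ be the $jj$, $jk$, $kj$ and $kk$ entries of $G(d^{jk})$. Then $\alpha=g_j(d^k)$ and $\delta=g_k(d^j)$, so both have modulus less than one. Applying (5) to the pairs $(d^j,d^{jk})$ and $(d^k,d^{jk})$ gives
$$G_{kj}(d^j)=\frac{\beta'}{1-d_k\delta},\qquad G_{jk}(d^k)=\frac{\beta}{1-d_j\alpha},\qquad g_j(d)=\alpha+\frac{d_k\beta\beta'}{1-d_k\delta}.$$
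Hence $\partial_kg_j(d)=\beta\beta'/(1-d_k\delta)^2$, and
$$|H_{jk}(d)|=|\partial_kg_j(d)|\,\frac{|1-d_k\delta|}{|1-d_j\alpha|}\le2\,|\partial_kg_j(d)|.$$
Summing over $k$ and using (6) proves the lemma. ∎

Now let $d_1,\dots,d_n$ be independent and uniform on the circle of radius $1/3$. Write $y=y(d)$, $\xi_j=d_jy_j$ and $m_j=\mathbb E|y_j|^2<\infty$. A function that is holomorphic in $d_j$ and vanishes at $d_j=0$ has mean zero over $d_j$. In particular, $\mathbb E\xi_j=0$.

**Lemma 10.** *For any $a\in\mathbb C^n$, $\ \mathbb E\big|\sum_ja_j\xi_j\big|^2\ge\frac1{12}\sum_j|a_j|^2m_j$.*

*Proof.* The computation is a version, on the torus, of the variance formula for a Gaussian divergence. Fix $j\ne k$. By (5), we can write $\xi_j=A+A'$ and $\xi_k=B+B'$, where
$$A=d_jy_j(d^k),\quad A'=d_jd_kG_{jk}(d^k)\,y_k,\qquad B=d_ky_k(d^j),\quad B'=d_jd_kG_{kj}(d^j)\,y_j.$$
The term $A$ does not depend on $d_k$, and $\xi_k$ has mean zero over $d_k$. So $\mathbb E[A\bar\xi_k]=0$. The term $B$ does not depend on $d_j$, and $A'$ has mean zero over $d_j$. So $\mathbb E[A'\bar B]=0$. Therefore
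$$\big|\mathbb E[\xi_j\bar\xi_k]\big|=\big|\mathbb E[A'\overline{B'}]\big|\le\tfrac1{81}\,\mathbb E\big[|H_{jk}|\,|y_j|\,|y_k|\big].$$
By the symmetry of $H$ and Lemma 9, for every value of $d$,
$$\sum_{j\ne k}|H_{jk}|\,|a_jy_j|\,|a_ky_k|\le\sum_j|a_jy_j|^2\sum_{k\ne j}|H_{jk}|\le\tfrac94\sum_j|a_jy_j|^2.$$
The diagonal terms contribute $\frac19\sum_j|a_j|^2m_j$. Since $\frac19-\frac1{81}\cdot\frac94=\frac1{12}$, the lemma follows. ∎

Since $y=\mathbf 1+W\xi$ and $\mathbb E\xi=0$, Lemma 10 gives
$$m_i=1+\mathbb E\Big|\sum_jW_{ij}\xi_j\Big|^2\ge1+\frac1{12}\sum_j|W_{ij}|^2m_j.$$
Take $\lambda_i=m_i^{-1/2}$. Row $i$ of $\Lambda W\Lambda^{-1}$ then has squared norm $\sum_j|W_{ij}|^2m_j/m_i\le12$. ∎

### 5.2 Proof of Theorem 5

We need two lemmas. The first is a form of a known identity between Cauchy determinants and hafnians [7]. The second uses the recursion of Heilmann and Lieb [12]. We include both proofs.

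For symmetric weights $u_{ij}$ and $S\subseteq[n]$, let $Z(S)=\sum_M\prod_{\{i,j\}\in M}u_{ij}$. The sum is over all matchings $M$ inside $S$, including the empty one.

**Lemma 11.** *With $u_{ij}=d_id_j/(x_i-x_j)^2$, we have $\det(I-DW)=Z([n])$.*

*Proof.* For $|S|\ge2$, let $c(S)$ be the sum, over directed cycles with vertex set exactly $S$, of the product of the entries of $W$ along the cycle. Expand the determinant over permutations, and group them by the vertex sets of their cycles. Since $W_{ii}=0$,
$$\det(I-DW)=\sum_{\mathcal S}\ \prod_{S\in\mathcal S}\Big(-c(S)\prod_{i\in S}d_i\Big),$$
where $\mathcal S$ ranges over families of disjoint sets of size at least two. For pairs, $-c(\{i,j\})=1/(x_i-x_j)^2$.

Let $|S|\ge3$ and fix $v\in S$. Every directed cycle on $S$ arises exactly once by inserting $v$ into an edge $(a,b)$ of a directed cycle on $S\setminus\{v\}$. The insertion multiplies the weight by
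$$\frac{x_a-x_b}{(x_a-x_v)(x_v-x_b)}=\frac1{x_a-x_v}-\frac1{x_b-x_v},$$
which is identity (3). These factors sum to zero over the edges of any cycle. Hence $c(S)=0$, and only matchings remain. ∎

**Lemma 12.** *If $\sum_{j\ne i}|u_{ij}|\le1/4$ for every $i$, then $Z(S)\ne0$ for all $S$.*

*Proof.* Since $Z(\emptyset)=1$, it suffices to show that $|Z(S)|\ge\frac12|Z(S\setminus\{i\})|$ for all $i\in S$. We use induction on $|S|$ and the recursion
$$Z(S)=Z(S\setminus\{i\})+\sum_{j\in S\setminus\{i\}}u_{ij}\,Z(S\setminus\{i,j\}).$$
By the induction hypothesis, $|Z(S\setminus\{i,j\})|\le2|Z(S\setminus\{i\})|$. The sum therefore has modulus at most $\frac12|Z(S\setminus\{i\})|$. ∎

**Upper bound on $\mu$.** At most $8s$ grid points lie at $\ell_\infty$ distance $s$ from a given point. Hence
$$\sum_{j\ne i}|x_i-x_j|^{-2}\le\sum_{s=1}^{m-1}\frac8s\le8+4\ln n=:Q.$$
If $|d_i|\le1/(2\sqrt Q)$ for all $i$, the two lemmas give $\det(I-DW)\ne0$. By Claim 1, $\mu(W)\le2\sqrt Q=4\sqrt{2+\ln n}$.

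**Lower bound on $\nu$.** Fix $\Lambda$. The map $\zeta\mapsto\Lambda^\zeta W\Lambda^{-\zeta}$ is bounded and holomorphic on the strip $|\operatorname{Re}\zeta|\le1$, and its norm depends only on $\operatorname{Re}\zeta$. Since $W^\top=-W$, its values at $\zeta=1$ and $\zeta=-1$ are transposes up to sign, so they have equal norms. The three-lines theorem gives $\|W\|\le\|\Lambda W\Lambda^{-1}\|$. Thus $\nu(W)=\|W\|$.

Center the grid at the origin, so that $\|x\|^2=n(n-1)/6$. Pairing $(i,j)$ with $(j,i)$ gives
$$x^\top W\mathbf 1=\sum_{i\ne j}\frac{x_i}{x_i-x_j}=\frac{n(n-1)}2.$$
Therefore $\|W\|\ge|x^\top W\mathbf 1|/(\|x\|\sqrt n)=\sqrt{3(n-1)/2}$. ∎

### 5.3 Proof of Theorem 7

**The dual program.** Put $q=h-cz$. Since $W$ is nilpotent, $(x,h)\mapsto(x,q)$ is a linear bijection. In the new variables,
$$z=\tilde Wq+\tilde Ux,\qquad f=\tilde v^\top q+\tilde w^\top x,$$
where $\tilde W=(I-cW)^{-1}W$ still connects earlier layers to later ones.

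A *vector solution of radius $r'$* assigns Euclidean vectors $X_j,Q_i,Z_i$ to the variables $x_j,q_i,z_i$. They must obey the same linear equations, and
$$\sum_j\|X_j\|^2=1,\qquad\|Q_i\|\le r'\|Z_i\|\ \text{ for all }i.$$
Its value is the norm of the output vector.

**Lemma 13.** *$\mathrm{SDP}(r')$ is the largest value of a vector solution of radius $r'$.*

*Proof.* Minimizing $\kappa^2$ subject to (4) is a semidefinite program. Its dual maximizes the squared value over Gram matrices of vector solutions. The primal is bounded below, as $q=0$ shows.

The primal is also strictly feasible. Each $z_i$ involves only $x$ and the variables $q_j$ of earlier layers. Choose the multipliers sufficiently large, one layer at a time from $L$ down to $1$, and choose $\kappa$ last. Then (4) is strict for all $(x,q)\ne0$. Strong duality proves the lemma. ∎

**Expansion over paths.** A path $\pi=(i_0,i_1,\dots,i_m)$ consists of an input coordinate $i_0$ followed by units in increasing layers. Let $T(\pi)\subseteq[L]$ be the set of these layers. Its weight is
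$$\omega(\pi)=r^m\,\tilde v_{i_m}\tilde W_{i_mi_{m-1}}\cdots\tilde W_{i_2i_1}\tilde U_{i_1i_0},$$
and $\omega(\pi)=\tilde w_{i_0}$ when $m=0$. For slopes $d_i=c+rs_i$ we have $f_d(x)=\sum_TF_T(x,s)$, where
$$F_T(x,s)=\sum_{T(\pi)=T}\omega(\pi)\,x_{i_0}s_{i_1}\cdots s_{i_m}.$$
Multiplying all $s_i$ in layer $l$ by a sign $\tau_l$ multiplies $F_T$ by $\prod_{l\in T}\tau_l$. Averaging $f_d(x)^2$ over independent uniform signs gives
$$\sum_TF_T(x,s)^2\le\mathrm{FGL}(r)^2\qquad\text{for }\|x\|\le1,\ s\in[-1,1]^n.\tag{7}$$

Take an optimal vector solution of radius $\epsilon r$. Let $e$ be a unit vector along its output and $a_i$ a unit vector along $Z_i$, chosen arbitrarily for zero vectors. Write $Q_i=\epsilon r\langle Z_i,a_i\rangle b_i$ with $\|b_i\|\le1$. For an input coordinate $j$, write $X_j=\|X_j\|b_j$ with $\|b_j\|=1$. Substituting layer by layer gives $\mathrm{SDP}(\epsilon r)=\sum_T\epsilon^{|T|}V_T$, where
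$$V_T=\sum_{T(\pi)=T}\omega(\pi)\,\|X_{i_0}\|\,\langle b_{i_0},a_{i_1}\rangle\langle b_{i_1},a_{i_2}\rangle\cdots\langle b_{i_m},e\rangle.$$
The empty set contributes $|V_\emptyset|\le\|\tilde w\|\le\mathrm{FGL}(r)$.

**Rounding.** We use Krivine's form of Grothendieck's inequality [13, 1]. Let $K=\pi/(2\ln(1+\sqrt2))<1.783$. For any two finite families of vectors in the Euclidean unit ball, there are jointly distributed random signs $\alpha(b)$ and $\beta(a)$ such that
$$\mathbb E[\alpha(b)\beta(a)]=\langle b,a\rangle/K$$
for every $b$ in the first family and $a$ in the second. We multiply independent copies along a path, as in multilinear Grothendieck inequalities [6], and assign the copies by color-coding [2].

Fix $m\ge1$ and let $R=m+1$. Take $R$ independent copies $(\alpha^\chi,\beta^\chi)$, indexed by colors $\chi\in[R]$. Treat the input as layer $0$ and the output as layer $L+1$. Give each layer $l$ an incoming color $\iota_l$ and an outgoing color $o_l$, all independent and uniform. Define
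$$x_j=\|X_j\|\,\alpha^{o_0}(b_j),\qquad s_i=\beta^{\iota_l}(a_i)\,\alpha^{o_l}(b_i)\ \text{ for $i$ in layer }l,\qquad\eta=\beta^{\iota_{L+1}}(e).$$
Then $\|x\|=1$ and $s\in\{\pm1\}^n$, so (7) holds for every outcome.

Let $T=\{l_1<\dots<l_m\}$, and put $l_0=0$ and $l_{m+1}=L+1$. Let $E_T$ be the event that $o_{l_t}=\iota_{l_{t+1}}$ for $t=0,\dots,m$ and that these $R$ colors are distinct. Its probability is $R!/R^{2R}$. On this event, each of the $R$ links of a path through $T$ uses its own independent copy of the signs. Hence
$$\mathbb E[\eta F_T(x,s)\mid E_T]=K^{-R}V_T.$$
By Jensen's inequality, $V_T^2\le K^{2R}\,\mathbb E[F_T(x,s)^2]/\Pr(E_T)$. The law of $(x,s)$ is the same for all $T$ of size $m$, so (7) gives
$$\sum_{|T|=m}V_T^2\le\frac{K^{2R}R^{2R}}{R!}\,\mathrm{FGL}(r)^2.$$

**Summing.** Apply Cauchy–Schwarz with $\binom Lm\le L^mR/R!$, and then Stirling's bound $R!\ge\sqrt{2\pi R}\,(R/\mathrm e)^R$. Since $\mathrm eK<5$,
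$$\Big|\sum_{|T|=m}V_T\Big|\le L^{m/2}K^R\frac{\sqrt R\,R^R}{R!}\,\mathrm{FGL}(r)\le\frac{L^{m/2}(\mathrm eK)^{m+1}}{\sqrt{2\pi}}\,\mathrm{FGL}(r)\le2\,(5\sqrt L)^m\,\mathrm{FGL}(r).$$
Therefore
$$\mathrm{SDP}(\epsilon r)\le\Big(1+2\sum_{m\ge1}\theta^m\Big)\mathrm{FGL}(r)=\frac{1+\theta}{1-\theta}\,\mathrm{FGL}(r).\qquad∎$$

### 5.4 Proof of Theorem 8

The input $x$ is a scalar, and layer $l$ has units $(l,j)$ for $0\le j<l$. Define
$$z_{1,0}=x,\qquad z_{l+1,j}=h_{l,j-1}+(z_{l,j}-h_{l,j}),\qquad f=\sum_{j=0}^Lg_j\,z_{L+1,j},$$
where terms with an index out of range are zero. The coefficients $g_j\in[-1,1]$ are chosen below. Each $z_{l,j}$ is a linear function of $x$ and of the outputs of earlier layers, so the network has the required form.

For $x=1$ and slopes in $[0,1]$, each $(z_{l,j})_j$ is a probability vector, by induction on $l$. Hence $\mathrm{FGL}(r)\le1$.

Identify $\mathbb R^2$ with $\mathbb C$. Take input $1$, and give every unit the slope $d=(1+\mathrm i\epsilon)/2$. Since $|d-c|=\epsilon r$, this is a vector solution of radius $\epsilon r$. Let $\varphi=\arctan\epsilon$, and note that $1-d=\bar d$. The output is
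$$\sum_jg_j\binom Ljd^j\bar d^{\,L-j}=(1+\epsilon^2)^{L/2}\,\mathbb E\big[g_J\,\mathrm e^{\mathrm i\varphi(2J-L)}\big],\qquad J\sim\mathrm{Bin}(L,\tfrac12).$$
With $g_j=\cos(\varphi(2j-L))$, the expectation has real part $\mathbb E\cos^2(\varphi(2J-L))$. With $g_j=\sin(\varphi(2j-L))$, it has imaginary part $\mathbb E\sin^2(\varphi(2J-L))$. One of these is at least $1/2$, and Lemma 13 completes the proof. ∎

## 6 Conclusion

We measured how conservative rescaling certificates are when a network has cycles or skip connections. For implicit networks with complex units, the exact stability measure $\mu$ lies between $\gamma_2/\sqrt{12}$ and $\gamma_1$. Both standard tests have a worst-case loss with exponent $1/2$ in the in-degree. For real feedforward networks, the loss of LipSDP in the slope radius is of order the square root of the depth.

The orders for the Perron–Frobenius test and for LipSDP are exact. For $\nu/\mu$, a factor of order $\sqrt{\log n}$ remains between our bounds. The example in Theorem 5 also uses complex weights, and we do not know whether a polynomial gap occurs for real weights with two or more channels. Finally, we know no matrix with $\gamma_2>\mu$, so Theorem 3 may hold with constant one.
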